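# What Averaging Can Hide: Limits of One-Round Private Model Updates Without an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can update a confidential model on data it may not see by sending coded views to $m$ executors and adding their replies. DARC does this with zero-sum Gaussian noise. It leaves a second-order error, and its published views behave almost like the model itself. We ask whether another code could do better. We allow arbitrary encoders and arbitrary executor computation. We require one round, real additive decoding, $L$-bit views, and information-theoretic privacy against $t$ colluders, with $t<m\le 2t$ fixed.

First, for every bounded trainer, the optimal view length at vanishing leakage is governed by the number of principal components of the update map. We determine the leading coefficient up to rounding. Second, for a layer of $h$ neurons with $d$ Gaussian inputs, we determine the optimal error under Rényi privacy up to constants. This holds for every square-integrable activation and fixed $J\ge1$, when $L$ lies between $hd^J$ times a logarithm and a small multiple of $hd^{J+1}$. At noise level $\sigma$, the error is $\Theta(\sigma^{J+1})$ for smooth nonpolynomial activations and $\Theta(\sqrt\sigma)$ for the ReLU derivative. Third, suppose a protocol recovers the gradient of a two-layer ReLU network, on Gaussian inputs with noisy labels, to normalized error $\varepsilon$ per neuron. Then each neuron lies, with probability $0.99$, within $O(\varepsilon^2\sqrt{\log L})$ of a list of $O(L)$ vectors determined by one coalition's views. The lists need not be efficiently computable.

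## 1 Introduction

Unlearning needs both a checkpoint and the records to be forgotten. When these have different owners, DARC (Anonymous, 2026) gives the records to authorized executors and sends each executor a noisy, reparameterized copy of the checkpoint. A weighted average of the returned updates cancels the first-order effect of the noise. Any $t<m$ copies satisfy Rényi differential privacy (RDP).

That work reports two shortcomings. A curvature error remains however many copies are used. Also, an individual published copy gives nearly the same predictions as the confidential model on the tested prompts. Both could be artifacts of the particular design. The server might use non-Gaussian noise or append nonlinear advice, and the executors might run something other than the original trainer. We therefore ask *how much of a model any protocol can hide if it recovers the update by adding replies.*

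We study this question for $m\le2t$, which includes all of DARC's configurations with $t=m-1$. The main obstacle is that replies can contain huge masks that cancel only in the sum. Our proofs handle these masks by observing one coalition's reply through Gaussian noise and using the fact that the reply takes at most $2^{tL}$ values.

**Contributions.** All results concern one-round protocols with real additive decoding and $m\le 2t$.

1. **The cost of secrecy.** Let $n(\varepsilon)$ be the number of principal components that approximate a bounded update map to error $\varepsilon$. As the leakage $\eta$ tends to zero, each executor needs about $\frac{n(\varepsilon)}{m-t}\cdot\frac12\log_2\frac1\eta$ bits, and this many suffice (Theorem 1).
2. **The optimal error under Rényi privacy.** For a layer with Gaussian inputs, we give matching bounds for every activation. Views of about $hd^J$ bits permit cancellation through order $J$, and the next order requires $\Omega(hd^{J+1})$ bits. For the ReLU derivative, views of any fixed polynomial length improve on one noisy copy by at most a constant factor (Theorem 2).
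3. **Accuracy exposes neurons.** With Gaussian inputs, an accurate reply places a ReLU neuron near a short list determined by one coalition. This statement uses no privacy definition and no prior (Theorem 3; Corollary 1).

## 2 Related Work

**Private computation over the reals.** Analog coded computing uses real or complex versions of polynomial secret sharing (Shamir, 1979; Soleymani et al., 2021). The closest converse results are those of Cadambe et al. (2023) and Hu & Cadambe (2026). They find exact privacy–accuracy trade-offs for products in several regimes. Their nodes receive additively perturbed inputs, with noise independent across multiplicands, and multiply them. Our converses allow joint nonlinear encoding and arbitrary replies. View length then becomes the limiting resource. Our upper bounds use standard packed sharing (Franklin & Yung, 1992).

**Function secret sharing and local decoding.** An additive protocol is an approximate real analogue of function secret sharing (Gilboa & Ishai, 2014; Boyle et al., 2015). For exact decoding, the principle that two-party shares must be as long as the dimension of the function class is familiar from that literature and from two-query locally decodable codes (Kerenidis & de Wolf, 2004; Dvir & Shpilka, 2007). Briët et al. (2014) prove lower bounds for approximate real codes with orthogonal targets. Theorem 1 treats arbitrary correlated targets and identifies the leading coefficient. Theorems 2 and 3 apply even when coalitions learn a constant amount of information per model coordinate.

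**Kernel dimension and proof techniques.** The quantity $n(\varepsilon)$ is an average-case version of the approximate dimension complexity of Kamath et al. (2020). We use Hermite expansions of activations (Daniely et al., 2016), the I-MMSE identity (Guo et al., 2005), and Le Cam's two-point method (Tsybakov, 2009). Conditioning on a Gaussian observation to control covariance by entropy appears in Eldan (2020). Deriving a dimension bound from entropy growth is in the spirit of Benjamini et al. (2015).

## 3 Setting and Threat Model

The server holds a checkpoint $\theta$. The executors hold random data $D$, independent of $\theta$ and of the server's randomness. Their training seeds are part of $D$. The desired update is $F_\theta(D)$, and we regard $F_\theta$ as an element of the separable Hilbert space $\mathcal H$ of square-integrable vector-valued functions of $D$.

**Additive protocols.** An arbitrary randomized encoder maps $\theta$ to views $X_1,\dots,X_m\in\{0,1\}^L$. Executor $k$ applies a public rule and returns $R_k(X_k)(D)$, where $R_k(x)\in\mathcal H$ is arbitrary. The server outputs the sum. The error at $\theta$ is

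$$\mathrm{err}(\theta)=\Big(\mathbb E\Big\|F_\theta-\sum_kR_k(X_k)\Big\|^2\Big)^{1/2}.$$

Finite-precision DARC has this form when keys are revealed, as they are in its privacy theorem. The rule $R_k$ runs the trainer, inverts the key, and multiplies by the decoding weight. Some restriction on decoding is needed, since otherwise an executor could simply send $D$ to the server.

**Coalitions.** Throughout, $t<m\le2t$. Let $V_1$ be the first $t$ views and $V_2$ the remaining $m-t$. Both belong to admissible coalitions, and the output can be written

$$g_1(V_1)+g_2(V_2).\tag{1}$$

Coalitions have unlimited computing power. Logarithms and information are in natural units unless marked otherwise. The symbol $Z$ denotes a fresh standard Gaussian vector.

**Read-outs.** Applying a bounded linear map $\Psi$ to all replies gives a protocol for $\Psi F_\theta$. It has the same views, and its error is at most $\|\Psi\|\,\mathrm{err}(\theta)$. Lower bounds for $\Psi F$ therefore transfer to $F$.

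**Gate layers.** A *gate* is a function $\rho$ of norm at most one in $L^2(\mathcal N(0,1))$. Let $\hat\rho_i$ be its normalized Hermite coefficients and $W_i=\hat\rho_i^{\,2}$. For a unit vector $w\in\mathbb R^d$ and $x\sim\mathcal N(0,I_d)$, put $G_w(x)=\rho(\langle w,x\rangle)$. The Wiener–Itô isometry onto symmetric tensors (Janson, 1997) identifies

$$G_w=\bigoplus_{i\ge0}\hat\rho_i\,w^{\otimes i}.\tag{2}$$

The *gate layer* has checkpoint $\theta=(w_1,\dots,w_h)$, with unit rows, and target $F_\theta=h^{-1/2}(G_{w_1},\dots,G_{w_h})$. Section 6 obtains gate layers as read-outs of ordinary gradients.

A protocol for this layer is *$\sigma$-private* if, for all $|S|\le t$, all $\lambda>1$, and all $\theta,\theta'$,

$$D_\lambda\big(X_S(\theta)\,\|\,X_S(\theta')\big)\le\frac{\lambda d}{2\sigma^2}\|\theta-\theta'\|_F^2.\tag{3}$$

This is the RDP guarantee (Mironov, 2017) of adding Gaussian noise of norm about $\sigma$ to each neuron. It is the form proved for DARC with an isotropic profile.

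## 4 Feature Sharing

Both upper bounds share a vector of features in which the target is approximately linear.

**Lemma 1 (Real packed sharing).** *Let $s\ge1$ and $0<\delta<1$. There is an additive protocol that recovers any $f\in\mathbb R^n$ with $\|f\|\le1$ to root-mean-square error $\delta$. Any $t$ views are a post-processing of $f+sZ$. Each view has at most*

$$\Big\lceil\frac n{m-t}\Big\rceil\Big(\log_2s+C\log\frac{2n\log(4s)}{\delta}\Big)$$

*bits, where $C$ depends only on $m$.*

For secrecy, the features are principal components. For Rényi privacy, the server also releases one noisy copy, around which the executors expand the target.

**Algorithm 1** Order-$J$ feature sharing, run independently for each neuron $w$

1. Draw $Y=w+\sigma\sqrt{2/d}\,Z$. Send every executor the point $v$ nearest to $Y$ in a fixed $\sigma$-net of the unit sphere.
2. Share $f(w)=(J+1)^{-1/2}(1,w,\dots,w^{\otimes J})$ by Lemma 1, with $s^2=2J$.
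3. Truncate (2) to levels $i\le\max(J,\sigma^{-2})$. Write its order-$J$ Taylor polynomial at $v$ as $T_vf(w)$, with $T_v$ linear.
4. Each executor applies $T_v$ to its additive share of $f(w)$ and evaluates the resulting function at $x$.

## 5 Limits of Additive Decoding

### 5.1 Secrecy and kernel dimension

Fix any trainer and any prior on $\theta$. Put $\phi_\theta=F_\theta-\mathbb E_\theta F_\theta$, and assume $\|\phi_\theta\|\le1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K=\mathbb E\,\phi_\theta\otimes\phi_\theta$, and define

$$n(\varepsilon)=\min\Big\{n\ge0:\sum_{i>n}\lambda_i\le\varepsilon^2\Big\}.$$

Let $L^*(\varepsilon,\eta)$ be the least view length of an additive protocol with $\mathbb E\,\mathrm{err}(\theta)^2\le\varepsilon^2$ and $I(\theta;X_S)\le\eta$ for every $|S|\le t$.

**Theorem 1 (Cost of secrecy).** *Let $t<m\le2t$, $0<\delta<\varepsilon<1$, and $0<\sqrt\eta\le\delta^2/24$. Put $n_-=n(\varepsilon+\delta)$ and $n_+=n(\varepsilon-\delta)$. Then*

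$$\frac{n_--1}{m-t}\log_2\frac{\delta^2}{24\sqrt\eta}\ \le\ L^*(\varepsilon,\eta)\ \le\ \Big\lceil\frac{n_+}{m-t}\Big\rceil\Big(\log_2\frac1{\sqrt\eta}+C\log\frac{(n_++2)\log(1/\eta)}{\delta}\Big),$$

*where $C$ depends only on $m$.*

If $n(\cdot)$ is continuous at $\varepsilon$, every limit point of $L^*/\log_2(1/\sqrt\eta)$ as $\eta\to0$ is within one of $n(\varepsilon)/(m-t)$. A checkpoint can thus be kept secret with short views only when its update is approximately linear in a short feature vector. Up to rounding, no nonlinear code improves the leading term obtained by sharing those features.

### 5.2 Rényi privacy and the order of cancellation

RDP permits far more leakage than Theorem 1 does. In this regime the error is governed by

$$\mathcal E_J(\rho,\sigma)^2=\sum_{i>J}W_i\min\{1,i\sigma^2\}^{J+1}.$$

**Theorem 2 (Optimal error for every gate).** *Fix $J\ge1$ and $t<m\le2t$. There are $c,C>0$, depending only on $J$ and $m$, such that the following hold for every gate layer with $d\ge C$ and every $0<\sigma\le1$.*

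*(a) Every $\sigma$-private additive protocol with $L\le c\,hd^{J+1}$ satisfies $\sup_\theta\mathrm{err}(\theta)\ge c\,\mathcal E_J(\rho,\sigma)$.*

*(b) For every $0<\delta<1$, Algorithm 1 gives a $\sigma$-private additive protocol with $L\le C\,hd^J\log\frac{2d}{\sigma\delta}$ and $\sup_\theta\mathrm{err}(\theta)\le C\,\mathcal E_J(\rho,\sigma)+\delta$.*

**Smooth gates.** Suppose that $\sum_ii^{J+1}W_i<\infty$ and that $\rho$ is not a polynomial of degree at most $J$. Then $\mathcal E_J\asymp\sigma^{J+1}$, with constants depending on $\rho$ and $J$. This covers the sigmoid, SiLU, GELU, and their derivatives.

**The ReLU derivative.** For $\rho=\mathbf 1_{(0,\infty)}$, we have $\sum_iW_iu^i=\frac14+\frac1{2\pi}\arcsin u$. Hence $W_i\asymp i^{-3/2}$ for odd $i$, and $W_i=0$ for even $i\ge2$. Splitting the sum at $i=\sigma^{-2}$ gives $\mathcal E_J\asymp\sqrt\sigma$ for every fixed $J$. One normalized noisy copy $v$ already attains this rate, because $\|G_w-G_v\|^2=\angle(w,v)/\pi$.

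### 5.3 Exposure of neurons

The next theorem makes no assumption about the encoder. Write $\tau_j=\sum_{i\ge j}W_i$.

**Theorem 3 (Accurate views contain short lists).** *Let $t<m\le2t$, and fix reply rules with values in $L^2(\mathcal N(0,I_d))$. Let $j\ge1$ satisfy $\tau_j>0$, and put $n=1200(tL+2)$. To each value $v_a$ of $V_a$, $a=1,2$, one can assign a list $\Lambda_a(v_a)$ of at most $2n$ unit vectors with the following property. If a unit vector $w$ satisfies, for either sign,*

$$\|g_1(v_1)+g_2(v_2)\pm G_w\|\le\tfrac12\sqrt{\tau_j},$$

*then $\Lambda_1(v_1)\cup\Lambda_2(v_2)$ contains a vector within $\sqrt{2\log n/j}$ of $w$.*

Neither the list size nor the radius depends on $d$.

## 6 Consequences for Two-Layer Networks

Consider the network $f_\theta(x)=\sum_{\nu=1}^ha_\nu\rho(\langle w_\nu,x\rangle)$, with $a_\nu=\pm1$, unit $w_\nu$, and a gate $\rho$ of polynomial growth. The data are one example $x\sim\mathcal N(0,I_d)$ with label $y=y_0(x)+\zeta$. Here $y_0$ has polynomial growth, and $\zeta$ is independent noise of mean zero and variance one. The trainer takes one unit gradient step on $\frac12(f_\theta(x)-y)^2$.

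**DARC's second-order error.** The update of $a_\nu$ is $(y-f_\theta(x))\rho(\langle w_\nu,x\rangle)$. The contraction $F\mapsto\mathbb E[\zeta F\mid x]$ maps it to $G_{w_\nu}$, so Theorem 2(a) applies. For a smooth nonaffine activation and large $d$, an error of order $\sigma^2$ per neuron is unavoidable until each view has $\Omega(hd^2)$ bits. The network itself has only about $hd$ parameters.

**Exposure of ReLU networks.** For ReLU, the update of row $\nu$ is $F_\nu=(y-f_\theta(x))\,a_\nu\mathbf 1\{\langle w_\nu,x\rangle>0\}\,x$. With $\hat x=x/\|x\|$,

$$\mathbb E\big[\zeta\langle F_\nu,\hat x\rangle\mid\hat x\big]=a_\nu\,\mathbb E\|x\|\cdot\mathbf 1\{\langle w_\nu,x\rangle>0\}.\tag{4}$$

This read-out is a contraction by Cauchy–Schwarz. Each row update has norm at least $\sqrt{d/2}$.

**Corollary 1.** *For this ReLU trainer, fix an additive protocol with $t<m\le2t$ and $L\ge1$. Each coalition in (1) can form, from its own views, a list of $O(tL)$ vectors for each neuron, with the following property. Suppose that at $\theta$ every row is recovered to root-mean-square error $\varepsilon\sqrt d$, where $\varepsilon>0$. Then for each $\nu$, with probability at least $0.99$, one of the two lists contains a vector within $C\varepsilon^2\sqrt{\log(2tL)}$ of $w_\nu$. The lists may depend on $\varepsilon$, and $C$ is absolute.*

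In particular, one coalition locates at least 49% of the neurons in expectation. The radius is small unless $L$ is exponential in $\varepsilon^{-4}$.

Secret hidden-unit permutations change only the list size and the logarithm. For each executor, append to its view the index of the reply row that the server uses for neuron $\nu$, and apply the corollary. A coalition that does not know these indices can enumerate their at most $h^t$ values.

## 7 Conclusion

For one-round additive decoding without an honest majority, sharing features is essentially optimal. Its cost under secrecy is the kernel dimension of the trainer. For layers with Gaussian inputs, view length determines the order of cancellation under Rényi privacy, and accurate ReLU gradients reveal short candidate lists for the neurons. In this setting, a better noise distribution cannot remove either limitation. Doing so requires longer views or a change of model, such as an honest majority, interaction, a different decoder, or computational privacy.

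## A Appendix Roadmap and Claim Scope

Appendix B proves the upper bounds. Appendix C proves the lower bound in Theorem 1. Appendix D proves Theorem 3 and Corollary 1. Appendix E proves Theorem 2(a).

Theorem 1 covers every bounded trainer. The other results concern Gaussian inputs and the stated read-outs, and make no claim about a particular language model. Modular arithmetic and general secret decoding matrices are outside the model. The condition $m\le2t$ matters: with $2t+1$ executors, products of two shared vectors can be decoded additively from shares of linear dimension (Ben-Or et al., 1988; Cadambe et al., 2023, Remark 4).

We use the standard bound

$$I(A;B+sZ\mid C)\le\frac{\mathbb E\|B\|^2}{2s^2},\tag{5}$$

valid when $Z$ is independent of $(A,B,C)$. It follows by comparing the conditional law of $B+sZ$ with $\mathcal N(0,s^2I)$.

## B Analysis of Feature Sharing

*Proof of Lemma 1.* Split $f$ into blocks $\gamma\in\mathbb R^{m-t}$, padding with zeros. For each block, form a polynomial of degree less than $m$. Its top $m-t$ coefficients are $\gamma$, and its bottom $t$ coefficients are $\omega\sim\mathcal N(0,C_0^2s^2I_t)$. Executor $k$ receives the value at $k$.

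For $|S|=t$, the values are $M_S(\omega+B_S\gamma)$, where $M_S$ is an invertible Vandermonde matrix and $B_S$ is fixed. Take $C_0\ge\max_S\|B_S\|$. Then $\omega+B_S\gamma$ can be simulated from $\gamma+sZ$ by applying $B_S$ and adding Gaussian noise of covariance $s^2(C_0^2I-B_SB_S^\top)$. Interpolation recovers $\gamma$ as a sum of fixed linear functions of the $m$ values.

Each value is Gaussian with mean $O(1)$ and variance $O(s^2)$. Clip it at $Cs\sqrt{\log(2ns/\delta)}$ and round it to a multiple of $\delta/(C\sqrt n)$. For large $C$, the total mean-square decoding error is at most $\delta^2$. Counting the possible values gives the stated length. □

*Proof of the upper bound in Theorem 1.* If $n_+=0$, output $\mathbb E F_\theta$. Otherwise share the top $n_+$ principal coordinates of $\phi_\theta$ with $s=\eta^{-1/2}$. The executors multiply their additive shares by the eigenvectors, and one adds $\mathbb EF_\theta$. The error is at most $(\varepsilon-\delta)+\delta$. The leakage is at most $\eta$ by (5). □

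*Proof of Theorem 2(b).* **Privacy.** For unit vectors,

$$\|w^{\otimes a}-w'^{\otimes a}\|^2=2(1-\langle w,w'\rangle^a)\le a\|w-w'\|^2.$$

So $f$ is $\sqrt J$-Lipschitz. Steps 1 and 2 each cost at most half of the right side of (3), and the costs add over neurons.

**Taylor error.** Put $\Delta=w-v$. Since $\|\Delta\|\le2\|Y-w\|+\sigma$, we have $\mathbb E\|\Delta\|^p\le C_p\sigma^p$. Fix a level $i$, and put $r=\sqrt i\,\|\Delta\|$ and $R=r+r^2$. We may assume $R>0$. Because $\langle v,\Delta\rangle=-\|\Delta\|^2/2$, every complex $\alpha$ with $|\alpha|=1/R$ satisfies

$$\|(v+\alpha\Delta)^{\otimes i}\|\le\exp\big(\tfrac12r^2(|\alpha|+|\alpha|^2)\big)\le e.$$

By Cauchy's estimate, the coefficient of $\alpha^a$ has norm at most $eR^a$. If $R\le1/2$, the order-$J$ remainder at $\alpha=1$ is at most $2eR^{J+1}$. Otherwise it is at most $1+e\sum_{a\le J}R^a\le CR^{J+1}$.

For $J<i\le\sigma^{-2}$, the remainder therefore has mean square at most $C(i\sigma^2)^{J+1}$. For $i\le J$ it vanishes. Each discarded level costs $W_i$. Summing over the orthogonal levels gives $C\mathcal E_J^2$.

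**Length.** The $a$-th Taylor term at level $i$ is $\hat\rho_i\binom ia\mathrm{Sym}(\Delta^{\otimes a}\otimes v^{\otimes(i-a)})$. Expanding $(w-v)^{\otimes a}$ defines $T_v$ and shows that $\|T_v\|\le C\sigma^{-2J}$. Apply Lemma 1 with dimension at most $(J+1)d^J$ and precision $\delta\sigma^{2J}/C$. A $\sigma$-net with at most $(3/\sigma)^d$ points adds $O(d\log(3/\sigma))$ bits per neuron. □

## C Entropy Across Scales

*Proof of the lower bound in Theorem 1.* Assume $n_-\ge2$, since otherwise there is nothing to prove. Project onto finitely many top eigenvectors of $K$, keeping enough that the retained eigenvalues satisfy

$$\sum_{i\ge n_-}\lambda_i>(\varepsilon+\delta)^2.\tag{6}$$

This does not increase the error. Put $U=-g_2(V_2)$ and $U'=g_1(V_1)-\mathbb EF_\theta$. Then $\mathbb E\|U'-U-\phi_\theta\|^2\le\varepsilon^2$.

For $s>0$, let $p$ and $p'$ be the densities of $Y=U+sZ$ and $U'+sZ$. Put $f=\sqrt p$, $f'=\sqrt{p'}$, and $Q_s=\mathbb E\,\mathrm{Cov}(Z\mid Y)$. Note that $0\preceq Q_s\preceq I$.

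**Step 1: shifts of $f$ are close to $f'$.** We use the Hellinger distance $\|\sqrt{p_1}-\sqrt{p_2}\|_2$, whose square is at most the Kullback–Leibler divergence. Compare four joint laws:

1. $(\theta,U+\phi_\theta+sZ)$, with $U$ drawn independently of $\theta$;
2. the same pair under the true joint law;
3. $(\theta,U'+sZ)$ under the true joint law;
4. the same pair, with $U'$ drawn independently of $\theta$.

By privacy and data processing, laws 1 and 2 are within $\sqrt\eta$, as are laws 3 and 4. Gaussians with covariance $s^2I$ and means differing by $v$ have squared distance $2(1-e^{-\|v\|^2/(8s^2)})\le\|v\|^2/(4s^2)$. Conditioning on the checkpoint and views therefore shows that laws 2 and 3 are within $\varepsilon/(2s)$. Hence

$$\big(\mathbb E_\theta\|f(\cdot-\phi_\theta)-f'\|_2^2\big)^{1/2}\le\frac\varepsilon{2s}+2\sqrt\eta.\tag{7}$$

**Step 2: linearize the shift.** Differentiating the Gaussian mixture gives

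$$\frac{\partial_vp}p=-\frac{\mathbb E[\langle v,Z\rangle\mid Y]}s,\qquad\frac{\partial_v^2p}p=\frac{\mathbb E[\langle v,Z\rangle^2-\|v\|^2\mid Y]}{s^2}.$$

The first identity implies $\|\partial_vf\|_2^2=v^\top(I-Q_s)v/(4s^2)$. Also $\partial_v^2f=f\,[\partial_v^2p/(2p)-(\partial_vp/p)^2/4]$. By Jensen's inequality,

$$\|\partial_v^2f\|_2\le\Big(\frac{\sqrt2}2+\frac{\sqrt3}4\Big)\frac{\|v\|^2}{s^2}\le\frac{1.2\,\|v\|^2}{s^2}.$$

Taylor's formula in $L^2$ now gives $\|f(\cdot-\phi_\theta)-f+\partial_{\phi_\theta}f\|_2\le0.6/s^2$. Since $\mathbb E\phi_\theta=0$,

$$\mathbb E_\theta\|f-f'-\partial_{\phi_\theta}f\|_2^2\ge\mathbb E_\theta\|\partial_{\phi_\theta}f\|_2^2=\frac{\operatorname{tr}K(I-Q_s)}{4s^2}.$$

Combining these facts with (7),

$$\sqrt{\operatorname{tr}K(I-Q_s)}\le\varepsilon+4s\sqrt\eta+1.2/s.$$

For $3/\delta\le s\le\delta/(8\sqrt\eta)$, the right side is less than $\varepsilon+\delta$. If $\operatorname{tr}Q_s\le n_--1$, then $0\preceq Q_s\preceq I$ would give $\operatorname{tr}KQ_s\le\sum_{i<n_-}\lambda_i$, contradicting (6). Thus $\operatorname{tr}Q_s>n_--1$ throughout this interval.

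**Step 3: integrate over scales.** The I-MMSE identity (Guo et al., 2005) states that

$$\frac d{d\gamma}I(U;\sqrt\gamma\,U+Z)=\frac12\,\mathbb E\big\|U-\mathbb E[U\mid\sqrt\gamma\,U+Z]\big\|^2.$$

With $\gamma=s^{-2}$, it becomes $-\frac{d}{d\log s}I(U;U+sZ)=\operatorname{tr}Q_s$. Therefore

$$(m-t)L\log2\ge H(U)\ge\int_{3/\delta}^{\delta/(8\sqrt\eta)}\operatorname{tr}Q_s\,\frac{ds}s\ge(n_--1)\log\frac{\delta^2}{24\sqrt\eta}.\qquad\square$$

## D Tangent Ellipsoids and Exposure

### D.1 Denoising a finite set of replies

**Lemma 2.** *Let $\mathcal U$ be a set of at most $N$ points in a Hilbert space, and let $s>0$. Let $\hat u(\cdot)$ be a nearest-point map onto $\mathcal U$. Take $Z$ in any finite-dimensional subspace containing $\mathcal U$.*

*(a) Every $u\in\mathcal U$ satisfies $\mathbb E\|\hat u(u+sZ)-u\|^2\le8s^2(1+\log N)$.*

*(b) There are operators $A(u)\succeq0$ with $\operatorname{tr}A(u)\le32s^2(1+\log N)$ such that*

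$$(u-u')\otimes(u-u')\preceq A(u)+A(u')\qquad\text{whenever }\|u-u'\|\le s.$$

*Proof.* (a) A point at distance $r$ from $u$ is selected only if the component of $Z$ in its direction is at least $r/(2s)$. A union bound gives $\Pr(\|\hat u-u\|^2>x)\le\min\{1,Ne^{-x/(8s^2)}\}$. Integrate over $x$.

(b) Let $A(u)$ be four times the second-moment operator of $\hat u(u+sZ)-u$. For every vector $a$ and every $y$,

$$\langle a,u-u'\rangle^2\le2\langle a,\hat u(y)-u\rangle^2+2\langle a,\hat u(y)-u'\rangle^2.$$

Integrate against the minimum of the densities of $u+sZ$ and $u'+sZ$. When $\|u-u'\|\le s$, this minimum has mass at least $2\Pr(\mathcal N(0,1)>1/2)>1/2$. □

Part (b) does not require any bound on the norms of the points, so it is unaffected by masks.

### D.2 Constructing the lists

*Proof of Theorem 3.* Let $P$ be the projection onto Hermite levels $i\ge j$, divided by $\sqrt{\tau_j}$. Put $\phi_w=PG_w$. By (2),

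$$\|\phi_w\|=1,\qquad|\langle\phi_w,\phi_{w'}\rangle|\le|\langle w,w'\rangle|^j.$$

Apply Lemma 2(b), with $s=3/2$, to the set of all points $Pg_1(v_1)$ and $-Pg_2(v_2)$. There are at most $2^{tL+1}$ of them. Each coalition view thereby determines an operator $A$ with $\operatorname{tr}A\le72(tL+2)$. Call $w$ *exposed* by that view if $\langle\phi_w,A\phi_w\rangle\ge1/8$.

Under the theorem's hypothesis, $u=Pg_1(v_1)+Pg_2(v_2)$ satisfies $\|u\|\le3/2$ and $|\langle\phi_w,u\rangle|\ge1/2$. By Lemma 2(b), $w$ is exposed by $v_1$ or by $v_2$.

Suppose that one view exposes $n$ vectors with $|\langle w,w'\rangle|^j\le1/n$ for all distinct pairs. The Gram matrix of their $\phi_w$ has norm at most two. Hence $\sum\phi_w\otimes\phi_w\preceq2I$, and

$$n/8\le2\operatorname{tr}A\le144(tL+2).$$

This contradicts the choice of $n$. So a maximal family of this kind has fewer than $n$ members. Let the list consist of those members and their negatives.

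By maximality, every exposed $w$ has a listed $w'$ with $\langle w,w'\rangle>n^{-1/j}$. Then $\|w-w'\|^2\le2(1-n^{-1/j})\le2\log n/j$. □

*Proof of Corollary 1.* Apply the read-out (4) and divide by $\mathbb E\|x\|\ge\sqrt{d/2}$. The result estimates $\pm G_{w_\nu}$, for the step gate, with root-mean-square error at most $\sqrt2\,\varepsilon$. By Markov's inequality, with probability at least $0.99$ over the views, its Hilbert-space error is at most $15\varepsilon$.

For this gate, $\tau_j\ge cj^{-1/2}$. Take $j=\lfloor c'\varepsilon^{-4}\rfloor$, with $c'$ small enough that $15\varepsilon\le\sqrt{\tau_j}/2$ whenever $j\ge1$, and apply Theorem 3. If $j=0$, a large $C$ makes the claimed radius at least two, and any unit vector serves as the list. □

## E The Converse Under Rényi Privacy

Call $z$ *Boolean* if it is uniform on $\{\pm b^{-1/2}\}^b$. Such a vector satisfies $\mathbb Ee^{\langle a,z\rangle}\le e^{\|a\|^2/(2b)}$. We use the variational inequality

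$$\mathbb E_Q\varphi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\varphi.$$

For any side information $\mathcal G$, take $Q$ to be the posterior law of $z$ and $\varphi=b\langle\mathbb E_Qz,z\rangle$. Averaging gives

$$\mathbb E\big\|\mathbb E[z\mid\mathcal G]\big\|^2\le2I(z;\mathcal G)/b.\tag{8}$$

### E.1 Removing the directions that a coalition can predict

**Lemma 3 (Flattening).** *Let $z^1,\dots,z^J$ be independent Boolean vectors, and let $\mathcal G$ be side information. There are orthogonal projections $P^a$, determined by $(\mathcal G,z^1,\dots,z^{a-1})$, such that $p^a=P^az^a$ and $u^a=z^a-p^a$ satisfy*

$$\sum_a\mathbb E\|p^a\|^2\le\frac7b\,I(z^1,\dots,z^J;\mathcal G),\qquad\mathbb E[u^au^{a\top}\mid\mathcal G,z^1,\dots,z^{a-1}]\preceq\frac4bI.$$

*Proof.* Condition on $(\mathcal G,z^1,\dots,z^{a-1})$, and let $M$ be the second-moment matrix of $z^a$. Let $P^a$ project onto its eigenvalues above $4/b$. The second claim follows. Put $x=b\operatorname{tr}(P^aM)$, so that $P^a$ has rank at most $x/4$.

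For a fixed projection $P$ of rank $r$ and a Boolean $z$,

$$\mathbb Ee^{b\|Pz\|^2/4}=\mathbb Ee^{\sqrt{b/2}\,\langle PZ,z\rangle}\le\mathbb Ee^{\|PZ\|^2/4}=2^{r/2}.$$

The variational inequality gives $x/4\le\mathrm{KL}+(x/8)\log2$, where $\mathrm{KL}$ compares the posterior law of $z^a$ with its prior. Thus $x\le7\,\mathrm{KL}$. Average, sum over $a$, and use the chain rule. □

Put $U=u^1\otimes\cdots\otimes u^J$. Conditioning on the factors in order gives $\mathbb E[UU^\top\mid\mathcal G]\preceq(4/b)^JI$. If fresh independent $\mathcal N(0,I/b)$ vectors are subtracted from the factors, the same argument gives $(5/b)^JI$.

In either case, let $r$ be a tensor determined by $\mathcal G$, and let $B$ be any random vector in its remaining factors. Viewing $r$ as a matrix, we have $\langle U\otimes B,r\rangle=\langle B,r^\top U\rangle$. Cauchy–Schwarz yields

$$|\mathbb E\langle U\otimes B,r\rangle|\le(5/b)^{J/2}(\mathbb E\|B\|^2)^{1/2}(\mathbb E\|r\|^2)^{1/2}.\tag{9}$$

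### E.2 Tensor products need long views despite linear leakage

**Lemma 4.** *Fix $J\ge1$. There are $c,c'>0$ and $b_0$ such that the following holds for $b\ge b_0$. For $z=(z^1,\dots,z^k)$, let*

$$\Phi(z)=z^1\otimes\cdots\otimes z^k\otimes\chi(z),$$

*where $\chi(z)$ is a unit vector in a Hilbert space. Assume either (i) $k=2J$, or (ii) $k=J+1$ and $\chi$ is constant.*

*Let $\mathbf z=(z_1,\dots,z_h)$ consist of $hk$ independent Boolean vectors. Let $V_1,V_2$ be finite-valued, with $V_2$ taking at most $N$ values. If $I(\mathbf z;V_a)\le cbh$ for $a=1,2$ and*

$$\mathbb E\Big\|\bigoplus_\nu\Phi(z_\nu)-g_1(V_1)-g_2(V_2)\Big\|^2\le ch,$$

*then $\log N\ge c'hb^{J+1}$.*

*Proof.* Project the last factor onto the span of the finitely many $\chi(z)$, so that all spaces are finite-dimensional. Take $c\le1$. Implied constants below depend only on $J$.

**Step 1: shrink the replies.** The output $\widehat\Phi=g_1+g_2$ satisfies $\mathbb E\|\widehat\Phi\|^2\le4h$. Put

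$$Y=g_2(V_2)+sZ,\qquad s^2=\frac2{cb},\qquad\mathcal G_a=(V_a,Y).$$

Then $I(\mathbf z;\mathcal G_2)\le cbh$. Given $V_1$, observing $Y$ is equivalent to observing $\widehat\Phi+sZ$. So (5) gives $I(\mathbf z;\mathcal G_1)\le2cbh$.

Let $\hat u(Y)$ be the nearest point in the range of $g_2$. Set

$$r_1=g_1+\hat u(Y),\qquad r_2=g_2-\hat u(Y).$$

Each $r_a$ is determined by $\mathcal G_a$, and $r_1+r_2=\widehat\Phi$. Lemma 2(a) and $\|r_1\|^2\le2\|\widehat\Phi\|^2+2\|r_2\|^2$ give

$$\mathbb E(\|r_1\|^2+\|r_2\|^2)\le8h+\frac{48(1+\log N)}{cb}.$$

**Step 2: select one coordinate.** Independence gives $\sum_\nu I(z_\nu;\mathcal G_a)\le I(\mathbf z;\mathcal G_a)$. Consider three quantities for each $\nu$: total information, squared error, and squared reply norms. Normalize each by the bound on its average and add them. For some $\nu$ the sum is at most three.

Restrict to that component and drop its index. Then

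$$I(z;\mathcal G_a)\le9cb,\qquad\mathbb E\|\Phi-r_1-r_2\|^2\le3c,\qquad\mathbb E\|r_a\|^2\le R^2:=24+\frac{144(1+\log N)}{cbh}.$$

We construct a random tensor $\psi$ such that

$$\mathbb E\|\psi\|^2=O(1),\qquad\mathbb E\langle\psi,\Phi\rangle\ge1-O(\sqrt c),\qquad\mathbb E\langle\psi,r_1+r_2\rangle\le2R(5/b)^{J/2}.\tag{10}$$

**Step 3, case (i).** Apply Lemma 3 to the first $J$ factors with side information $\mathcal G_2$, and to the last $J$ factors with side information $\mathcal G_1$. Put $\psi=u^1\otimes\cdots\otimes u^{2J}\otimes\chi(z)$. Then $\|\psi\|\le1$, and

$$\langle\psi,\Phi\rangle=\prod_a(1-\|p^a\|^2)\ge1-\sum_a\|p^a\|^2.$$

The last sum has expectation $O(c)$. Apply (9) to $r_2$ using the first $J$ factors, and to $r_1$ using the last $J$. This proves (10).

**Step 3, case (ii).** Apply Lemma 3 to the first $J$ factors with side information $\mathcal G_2$. Draw independent $\xi^a\sim\mathcal N(0,I/b)$, and put

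$$\widetilde U=\bigotimes_{a\le J}(z^a-p^a-\xi^a),\qquad\mathcal G'=\big(\mathcal G_1,(z^a)_{a\le J},(p^a+\xi^a)_{a\le J}\big).$$

Both $\widetilde U$ and $r_1$ are determined by $\mathcal G'$. The added noise limits what $\mathcal G'$ reveals about the last factor $z^k$. By the chain rule, (5), and Lemma 3,

$$I(z^k;\mathcal G')\le I(z;\mathcal G_1)+\frac b2\sum_a\mathbb E\|p^a\|^2=O(cb).$$

By (8), $\mu=\mathbb E[z^k\mid\mathcal G']$ satisfies $\mathbb E\|\mu\|^2=O(c)$. Set $\psi=\widetilde U\otimes(z^k-\mu)\otimes\chi$.

Since $\chi$ is constant, $\mathbb E[\psi\mid\mathcal G']=0$. Hence $\mathbb E\langle\psi,r_1\rangle=0$. Since $\|z^k-\mu\|\le2$, inequality (9) bounds $\mathbb E\langle\psi,r_2\rangle$ by $2R(5/b)^{J/2}$. Integrating over the $\xi^a$ first gives $\mathbb E\|\psi\|^2\le4\,\mathbb E\|\widetilde U\|^2\le4\cdot2^J$.

Finally,

$$\langle\psi,\Phi\rangle=\Pi\,(1-\langle\mu,z^k\rangle),\qquad\Pi=\prod_{a\le J}\big(1-\|p^a\|^2-\langle\xi^a,z^a\rangle\big).$$

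Integrating over the $\xi^a$ gives $\mathbb E\Pi\ge1-O(c)$ and $\mathbb E\Pi^2\le2^J$. Cauchy–Schwarz bounds $|\mathbb E\,\Pi\langle\mu,z^k\rangle|$ by $O(\sqrt c)$. This proves (10).

**Step 4: conclude.** By (10) and the error bound, $1-O(\sqrt c)\le2R(5/b)^{J/2}$. Fix $c$ so that the left side is at least $1/2$. Then $R^2\ge(b/5)^J/16$. For large $b$, the definition of $R$ gives $\log N\ge c'hb^{J+1}$. □

### E.3 Reduction from a gate layer

*Proof of Theorem 2(a).* Treat cases (i) and (ii) of Lemma 4 separately, with their respective values of $k$. Put $b=\lfloor(d-1)/k\rfloor$. Choose a coordinate vector $e_0$ and $k$ disjoint blocks of $b$ other coordinates.

**The prior.** Let $q=c_0\sigma^2$, where $c_0\le1/3$ is a small constant common to both cases. Draw each neuron independently as

$$w=\sqrt{1-q}\,e_0+\sqrt{q/k}\,(z^1,\dots,z^k),$$

with $z^a$ Boolean on block $a$. Two checkpoints in the support have squared distance at most $4qh$. Letting $\lambda\downarrow1$ in (3) bounds the divergence between any two conditional laws of $V_a$. By convexity, $I(\mathbf z;V_a)\le2c_0dh$. For small $c_0$, this meets the information condition of Lemma 4.

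**The read-out.** Fix a level $i$ and positions $1\le\ell_1<\cdots<\ell_k\le i$. Project slot $\ell_a$ onto block $a$, and project every other slot before $\ell_k$ onto $e_0$. In case (i), leave the later slots unchanged. In case (ii), project them onto $e_0$ as well.

Different position tuples give orthogonal subspaces. In case (i), after reordering slots and deleting the copies of $e_0$, the image of $w^{\otimes i}$ is

$$(q/k)^{k/2}(1-q)^{(\ell_k-k)/2}\;z^1\otimes\cdots\otimes z^k\otimes w^{\otimes(i-\ell_k)}.$$

In case (ii), the last factor is replaced by the scalar $(1-q)^{(i-\ell_k)/2}$.

Let $B_i\sim\mathrm{Bin}(i,q)$. Taking the direct sum over positions and levels gives a contraction that maps $G_w$ to $\beta\,\Phi(z)$, with $\Phi$ as in Lemma 4 and

$$\beta^2=k^{-k}\sum_iW_i\Pr(B_i\ge2J)\ \text{ in case (i)},\qquad\beta^2=k^{-k}\sum_iW_i\Pr(B_i=J+1)\ \text{ in case (ii)}.$$

Write $\varepsilon=\sup_\theta\mathrm{err}(\theta)$. If $\beta>0$, apply this map to each neuron and multiply by $\sqrt h/\beta$. The result estimates $\bigoplus_\nu\Phi(z_\nu)$ with mean-square error at most $h\varepsilon^2/\beta^2$. Here $\log N\le(m-t)L\log2$. If $L$ is at most a sufficiently small multiple of $hd^{J+1}$, the conclusion of Lemma 4 fails. Its error hypothesis must then fail in each case with $\beta>0$. Hence

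$$\varepsilon^2\ge c_1\sum_iW_i\big(\Pr(B_i=J+1)+\Pr(B_i\ge2J)\big).\tag{11}$$

**Comparison with $\mathcal E_J$.** Fix $i>J$. The ratio of consecutive binomial probabilities,

$$\kappa_a=\frac{\Pr(B_i=a+1)}{\Pr(B_i=a)}=\frac{(i-a)q}{(a+1)(1-q)},$$

decreases in $a$ for $a\le i$. If $\kappa_{J+1}\le1$, then $\Pr(B_i=a)\le\Pr(B_i=J+1)$ for all $a>J$. Otherwise $q\le1/3$ forces $i-J-1>2(J+2)$. Then $\kappa_a\ge1/4$ for $J<a<2J$, so $\Pr(B_i=a)\le4^J\Pr(B_i=2J)$ for these $a$. In either case, the bracket in (11) is at least $c_2\Pr(B_i>J)$.

Finally, divide the $i$ trials into $J+1$ groups, each of size at least $i/(2J+2)$. Each group contains a success with probability at least $\min\{1,iq\}/(4J+4)$. Therefore

$$\Pr(B_i>J)\ge c_3\min\{1,i\sigma^2\}^{J+1}.$$

The constants $c_1,c_2,c_3$ depend only on $J$. Substituting into (11) gives $\varepsilon\ge c\,\mathcal E_J(\rho,\sigma)$. □
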